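# SHARP CONDITIONS FOR CONSISTENCY OF THE ADAPTIVE FENCE

Claude

*Autonomous unpublished manuscript*

The fence method selects a mixed model consistently if its tuning constant grows at a suitable, unknown rate. The adaptive fence estimates that constant from a peak of bootstrap selection frequencies. The original theory shows that a good peak exists when the bootstrap is consistent, an assumption that fails even in the Fay–Herriot model. We study the peak that is actually computed. Under a contiguity-type condition we give necessary and sufficient conditions for its consistency. The number $B$ of bootstrap samples turns out to have a sharp threshold. If $\varepsilon_n$ is the error probability of the best tuning constant, the procedure succeeds when $B\to\infty$ and $B\le\varepsilon_n^{-1+\eta}$. It fails when $B\ge\varepsilon_n^{-1-\eta}$ and another model is more stable than the optimal one. For Gaussian linear mixed models with many predictors and weak signals, the critical exponent drops from $1$ to $1/3$. In that regime one must also report the model that wins the bootstrap vote, because applying the chosen constant to the original data gives the wrong answer.

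## 1. Introduction

In 1985 Joseph Felsenstein proposed judging a branch of an evolutionary tree by counting how often it reappears in bootstrap samples (Felsenstein [4]). A decade later, the meaning of those counts was still being debated (Efron, Halloran and Holmes [3]). A bootstrap sample is two steps removed from the truth, so the frequency with which it selects a model need not estimate the probability that the data would select that model.

Such frequencies are central to the fence methods of Jiang, Rao, Gu and Nguyen [7]. Given a measure of lack of fit $\hat Q_M$ and a baseline model $\tilde M$, the fence selects the simplest candidate $M$ satisfying

$$\hat Q_M\le \hat Q_{\tilde M}+c\,\hat\sigma_{M,\tilde M},\tag{1}$$

where $\hat\sigma_{M,\tilde M}$ is a scale factor. Theorem 1 of [7] proves consistency when $c=c_n$ diverges more slowly than an unknown signal-to-noise ratio. The adaptive fence chooses $c$ from the data. It plots the largest bootstrap selection frequency against $c$ and takes the highest interior peak, breaking ties to the left. Theorem 3 of [7] shows that some peak gives consistent selection. It assumes that the bootstrap estimates the probability of correct selection consistently and uniformly in $c$ (Assumption A8 there).

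Jiang, Nguyen and Rao [5, 6] simplified the procedure and applied it to small area estimation. Müller, Scealy and Welsh [9] review it, and Tarr, Müller and Welsh [13] implement a version based on the first peak. Zheng, Ferrari and Yang [14] study the related confidence sets of models, with the cutoff set by a test level.

The closest theory that we know concerns penalized regression with independent observations. Bach [1] showed that intersecting $B$ bootstrap lasso supports is consistent if $B\to\infty$ and $\log B=o(n)$. Sun, Wang and Fang [12] tune by the agreement between two halves of the sample. They prove consistency when a tolerance tends to zero more slowly than the error probability of a good tuning sequence. Liu and Rao [8] study maximum bootstrap frequencies for the adaptive lasso. Both [8] and [12] observe that an underfitted model can be more stable than the true one. These results give sufficient conditions rather than thresholds. Moreover, splitting the sample does not give independent halves when random effects are crossed.

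This leaves four questions about the adaptive fence: (i) whether the computed peak is the good one; (ii) whether bootstrap consistency can be dispensed with; (iii) how many bootstrap samples may be drawn; and (iv) what changes when the number of predictors grows. We describe the procedure in Section 2 and two variations in Section 3. Section 4 answers the four questions. Section 5 gives examples, including one in which Assumption A8 is false. Section 6 contains concluding remarks, and Section 7 the proofs.

## 2. The adaptive fence method

A small example shows the difficulty. Suppose that three orthonormal covariates have coefficients $0$, $a$ and $3a$, with $a$ large. As $c$ increases, the fence selects $\{1,2,3\}$, $\{2,3\}$, $\{3\}$ and finally the empty model. Both middle models produce peaks of height nearly one, and the incorrect peak is the higher. With a moderate number of bootstrap samples the two peaks tie, and the tie is broken correctly. With enough samples to tell them apart, the wrong one wins. Section 5.1 gives the details.

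### 2.1. Selection intervals

Let $\mathcal M$ be a finite set of candidates, containing a unique true model $M_{\rm opt}$ of minimum dimension. Put
$$r_M=(\hat Q_M-\hat Q_{\tilde M})/\hat\sigma_{M,\tilde M},\qquad r_{\tilde M}=0.$$
For the general theory, the $r_M$ may be any finite nonnegative statistics.

Order the candidates by dimension, then by $\hat Q_M$, and then by a fixed labeling. The fence selects the first model with $r_M\le c$, denoted by $M_0(c)$. If there is no such model, nothing is selected. Thus

$$\{c\ge0: M_0(c)=M\}=[r_M,u_M),\qquad u_M=\min\{r_{M'}:M'\text{ precedes }M\},\tag{2}$$

where the interval may be empty and $\min\varnothing=\infty$.

### 2.2. Choosing the peak

Let $\mathrm P$ be the law of the data $y$. Given $y$, draw $B$ independent samples from a bootstrap law $\mathrm P^*$, typically the fitted full model $M_{\rm f}$. Define
$$q(c,M)=\mathrm P\{M_0(c)\ne M\},\qquad q^*(c,M)=\mathrm P^*\{M_0(c)\ne M\}.$$
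Let $f(c,M)$ be the fraction of the $B$ samples that do not select $M$ at $c$.

Fix a set $\mathcal A\subseteq\mathcal M$ of *admissible* models whose peaks may compete, and assume $M_{\rm opt}\in\mathcal A$. Removing the full and the minimum model from $\mathcal M$ discards the two trivial peaks.

Minimize $f(c,M)$ over $c\ge0$ and $M\in\mathcal A$, and call the minimum $\hat f$. By (2), $f(\cdot,M)$ is a right-continuous step function, so there is a smallest $c^\circ$ at which the minimum is attained. Let $\hat M$ be a model attaining it there. Let $c^*$ be any measurable choice with
$$f(c^*,\hat M)\le\hat f,$$
for instance the midpoint of the first interval of such values when that interval is bounded. The adaptive fence reports $M_0(c^*)$. This formalizes the highest-peak rule of [7] with its conservative treatment of ties.

## 3. Variations

### 3.1. A capped procedure

For $0\le\delta<1/2$, replace $f$ by $f\vee\delta$ in the minimization that defines $\hat f$, $c^\circ$ and $\hat M$. All peaks of height at least $1-\delta$ are then tied. The use of a tolerance is borrowed from Sun, Wang and Fang [12]. The original procedure has $\delta=0$.

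We let $B$ and $\delta$ depend on $n$. They enter our results only through
$$K_n=B\wedge\delta^{-1},$$
which equals $B$ for the original procedure.

### 3.2. Reporting the winner

One may report $\hat M$ itself instead of $M_0(c^*)$. With a fixed set of candidates the two will be shown to agree with probability tending to one (w.p. $\to1$). With many predictors, $\hat M$ can be right while $M_0(c^*)$ is wrong.

## 4. Consistency of the adaptive fence

### 4.1. A fixed set of candidates

Here $\mathcal M$, $\mathcal A$ and $M_{\rm opt}$ are fixed, while the design and parameters may depend on $n$. The error probability of the best nonrandom tuning constant is
$$\varepsilon_n=\inf_{c\ge0}q(c,M_{\rm opt}).$$
Define, with $\log(1/0)=\infty$,
$$\lambda_n=\log\frac1{\varepsilon_n},\qquad \lambda_n'=\max_{M\in\mathcal A\setminus\{M_{\rm opt}\}}\ \sup_{c\ge0}\ \log\frac1{q(c,M)}.$$
Thus $\lambda_n'$ measures the stability of the strongest competitor; it is taken to be zero if there is none.

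ASSUMPTION B1 (*Some tuning sequence works*). There is a nonrandom sequence $c_n$ with $q(c_n,M_{\rm opt})\to0$. Equivalently, $\varepsilon_n\to0$.

ASSUMPTION B2 (*No earlier model is certain*). For this sequence and every $M\in\mathcal A\setminus\{M_{\rm opt}\}$,
$$\liminf_n\ \inf_{0\le c\le c_n}q(c,M)>0.$$

ASSUMPTION B3 (*The bootstrap recognizes near certainty*). For every $\eta>0$ there is $a>0$ such that, for all large $n$, the following holds with probability at least $1-\eta$: for all $c\ge0$ and $M\in\mathcal A$,
$$q(c,M)\wedge q^*(c,M)\le a\quad\text{implies}\quad q(c,M)\vee q^*(c,M)\le\eta.$$

ASSUMPTION B4 (*A quantitative form of* B3). For every $0<t<1$ there is $L_n=O_{\rm P}(1)$ such that, w.p. $\to1$, for all $c\ge0$ and $M\in\mathcal A$,
$$q^*(c,M)\le L_n\,q(c,M)^t,\qquad q(c,M)\le L_n\,q^*(c,M)^t.$$

NOTE. Assumption B4 implies B3, and neither requires $q^*-q\to0$. Assumption B2 does not depend on the choice of $c_n$ in B1. Indeed, by (2), $q(c,M_{\rm opt})\to0$ uniformly for $c$ between two such choices.

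We call the adaptive fence *consistent* if
$$f(c^*,\hat M)=o_{\rm P}(1)\quad\text{and}\quad \mathrm P\{M_0(c^*)=\hat M=M_{\rm opt}\}\to1.$$
These are the conclusions of Theorem 3 of [7], a peak of height tending to one and correct selection, now required of the computed peak.

**THEOREM 1.** *Under Assumption* B3, *the following are equivalent.*

(a) *Assumptions* B1 *and* B2 *hold.*

(b) *There is $\bar K_n\to\infty$ such that the adaptive fence is consistent for every choice of $B$ and $\delta$ with $K_n\to\infty$ and $K_n\le\bar K_n$.*

The next theorem determines how large $K_n$ may be.

**THEOREM 2.** *Suppose that Assumptions* B1, B2 *and* B4 *hold and that $K_n\to\infty$. Put*
$$\rho_n=\frac{(\log K_n)\wedge\lambda_n'}{\lambda_n}.$$

(i) *If $\limsup\rho_n<1$, the adaptive fence is consistent.*

(ii) *If $\liminf\rho_n>1$, then $\mathrm P(\hat M=M_{\rm opt})\to0$ and $\mathrm P\{M_0(c^*)=M_{\rm opt}\}\to0$.*

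For the original procedure, any $B\to\infty$ with $B\le\varepsilon_n^{-1+\eta}$ is therefore safe, for fixed $\eta>0$. If $\liminf\lambda_n'/\lambda_n>1$, every $B\ge\varepsilon_n^{-1-\eta}$ fails. The capped procedure with $\delta\to0$ and $\delta\ge\varepsilon_n^{1-\eta}$ is consistent for *every* $B\to\infty$.

### 4.2. Checking the assumptions

**PROPOSITION 1.** *If $r_{M_{\rm opt}}=O_{\rm P}(1)$ and $r_M\to\infty$ in probability for every incorrect $M$, then* B1 *holds. Assumption* B2 *holds if, in addition:*

(i) *$\liminf \mathrm P(r_{M_{\rm opt}}\le x)>0$ for every $x>0$;*

(ii) *for every true $M\in\mathcal A\setminus\{M_{\rm opt}\}$, there is $x>0$ with $\liminf\mathrm P(r_M>x)>0$.*

The first two hypotheses are derived from Assumptions A1–A6 in Section 7.2 of [7]. Conditions (i) and (ii) hold if the ratios of the admissible true models have scaled chi-square limits. They also hold for the nondegenerate chi-square mixtures that arise when a variance component is zero. Condition (ii) excludes a redundant baseline model from $\mathcal A$. If the baseline is enlarged by an artificial covariate, as proposed in [7], and the ratios have such limits, one may take $\mathcal A=\mathcal M$. No preliminary tests for the full or minimum model are then needed.

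Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Call an estimator $\hat C$ of a positive definite matrix $C$ *regular* if $E=C^{-1/2}\hat CC^{-1/2}-I$ satisfies $\|E\|_F=O_{\rm P}(1)$ and $\|E\|=o_{\rm P}(1)$.

**PROPOSITION 2.** *The following hold for any choice of $\hat Q_M$ and $\hat\sigma_{M,\tilde M}$.*

(i) *Let $\mathrm P=\mathrm P_\theta$ and $\mathrm P^*=\mathrm P_{\hat\theta}$, with $\mathrm{dist}_n(\hat\theta,\theta)=O_{\rm P}(1)$ for some distances $\mathrm{dist}_n$. Suppose that $\mathrm P_{\theta_n}$ and $\mathrm P_\theta$ are mutually contiguous whenever $\theta_n$ is nonrandom and $\mathrm{dist}_n(\theta_n,\theta)$ is bounded. Then* B3 *holds.*

(ii) *Let $\mathrm P=N(X\beta,V)$ and $\mathrm P^*=N(X\hat\beta,\hat V)$. Then* B4 *holds if $\hat V$ is regular and*
$$(\hat\beta-\beta)'X'V^{-1}X(\hat\beta-\beta)=O_{\rm P}(1).$$

(iii) *Let $\mathrm P$ be the mixed logistic model with linear predictor $X\beta+Z\alpha$ and $\alpha\sim N(0,\Sigma)$. Let $\mathrm P^*$ be the same model at $(\hat\beta,\hat\Sigma)$. Then* B4 *holds if $\hat\Sigma$ is regular and*
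$$(\hat\beta-\beta)'X'(I+Z\Sigma Z')^{-1}X(\hat\beta-\beta)=O_{\rm P}(1).$$

No clustering or common rate of convergence is assumed. Part (i) covers locally asymptotically normal models with an estimator converging at the local rate.

REMARK. When $M_{\rm opt}$ is neither the full nor the minimum model, Assumptions A7 and A8 of [7] imply B1 and B3 with $\mathcal A=\{M_{\rm opt}\}$. For that infeasible choice B2 is vacuous, and the argument of Section 7.1 recovers the existence of a consistent peak for every $B\to\infty$. Our conditions on the other models serve to identify that peak from the data.

### 4.3. Many predictors

When the number of parameters grows, the fitted full model is generally no longer contiguous to the truth, and a different argument is needed. Consider the linear mixed model

$$y\sim N(X\beta,V),\qquad V=\sum_{k=0}^L\psi_kG_k,\tag{3}$$

where $G_0=I$, $G_k=Z_kZ_k'$ for $k\ge1$, and $X$ has full column rank $p$. The candidates are all subsets of $\{1,\dots,p\}$. The optimal model is the support $S$ of $\beta$, of size $s$. For a nonrandom positive definite weight matrix $W$, take
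$$Q_M=(y-X_M\beta_M)'W(y-X_M\beta_M),\qquad \tilde M=M_{\rm f},\qquad \hat\sigma_{M,M_{\rm f}}=\sqrt{p-|M|},$$
and let $\hat Q_M$ be the minimum of $Q_M$ over $\beta_M$. Bootstrap from $N(X\hat\beta,\hat V)$, where $\hat\beta$ minimizes $Q_{M_{\rm f}}$. Let $\mathcal A=\mathcal M\setminus\{M_{\rm f}\}$.

Let the columns of $U$ be an orthonormal basis for the column space of $W^{1/2}X$. Then
$$z=U'W^{1/2}y\sim N(\mu,\Gamma),\qquad \Gamma=U'W^{1/2}VW^{1/2}U.$$
Given $y$, the bootstrap version is $z^*\sim N(z,\hat\Gamma)$, where $\hat\Gamma$ is formed from $\hat V$ in the same way. If $H_M$ denotes projection onto the column space of $U'W^{1/2}X_M$, then
$$\hat Q_M-\hat Q_{M_{\rm f}}=D_M(z):=|(I-H_M)z|^2.$$
Put $\Delta_M=D_M(\mu)$, $\Gamma_S=(I-H_S)\Gamma(I-H_S)$, and
$$\Delta=\min_{|M|<s}\Delta_M,\qquad \Delta_0=\min_{M\not\supseteq S}\frac{\Delta_M}{|S\setminus M|},\qquad \tau=\operatorname{tr}(\Gamma_S^2).$$

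ASSUMPTION B5. We have $p\to\infty$, $1\le s\le p/2$, and $I\le\Gamma\le\kappa I$ for a constant $\kappa$. Furthermore, $\|\hat\Gamma-\Gamma\|_F=o_{\rm P}(1)$ and $\Delta_0/\log p\to\infty$.

NOTE. Under B5, $\tau$ is of order $p$. Suppose that the $\psi_k$ are fixed and positive and that $W=(\sum_kG_k)^{-1}$. The eigenvalue condition then holds for every design, after a rescaling of $y$ that does not affect the selection. Also $\|\hat\Gamma-\Gamma\|_F\le\sqrt p\max_k|\hat\psi_k-\psi_k|$, so $\sqrt m$-consistent variance estimators suffice when $p=o(m)$.

Always $\Delta_0\le\Delta$. If the normalized columns of $W^{1/2}X$ have a Gram matrix with smallest eigenvalue $\nu$, then $\Delta_0\ge\nu\Delta$. Indeed, with $\beta_{\min}$ the smallest nonzero normalized coefficient in absolute value, $\Delta_M\ge\nu|S\setminus M|\beta_{\min}^2$ and $\Delta\le\beta_{\min}^2$.

**THEOREM 3.** *Under Assumption* B5, *the following hold.*

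(i) *$\varepsilon_n\to0$ if and only if $\Delta^2/p\to\infty$. If, in addition, $\Delta^2/p=o(\Delta_0)$, then*
$$\lambda_n=\{1+o(1)\}\frac{\Delta^2}{16\tau}.$$

(ii) *Let $K_n\to\infty$ and $\log K_n=o(p\wedge\Delta_0)$. Then*
$$\mathrm P(\hat M=S)\to\begin{cases}1,&\text{if }\ \limsup\,48\tau\log K_n/\Delta^2<1,\\[2pt] 0,&\text{if }\ \liminf\,48\tau\log K_n/\Delta^2>1.\end{cases}$$

(iii) *In the first case of* (ii), *if $\Delta=o(p)$, then $\mathrm P\{M_0(c^*)=S\}\to0$.*

Thus, among $2^p$ candidates, $\hat M$ is consistent for slowly increasing $K_n$ whenever any nonrandom tuning sequence is consistent. For well-conditioned designs with $\sqrt p\ll\Delta\ll p$, the threshold is $\log K_n\approx\lambda_n/3$, compared with $\lambda_n$ in Theorem 2.

The factor three arises because the bootstrap variance of $D_S$ is three times its true variance. Part (iii) arises because its bootstrap mean is twice its true mean.

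## 5. Examples

### 5.1. The Fay–Herriot model

With equal sampling variances this model has $V=\sigma^2I$. Use the procedure of Section 4.3 with $p=3$, $W=I$ and the residual variance estimator. Let the covariates be orthonormal, let $\sigma^2=1$, and let $\beta=(0,a,3a)'$ with $a=a_n\to\infty$. Then $z\sim N(\beta,I)$ and $S=\{2,3\}$. Propositions 1 and 2 give B1, B2 and B4, whether or not the empty model is admissible.

*The bootstrap is inconsistent.* At $c=1$, all incorrect models are outside the fence w.p. $\to1$, under both laws. Therefore
$$\mathrm P\{M_0(1)=S\}\to\Phi(1)-\Phi(-1),$$
$$\mathrm P^*\{M_0(1)=S\}=\Phi(1-z_1)-\Phi(-1-z_1)+o_{\rm P}(1).$$
Since $z_1\sim N(0,1)$, the difference does not tend to zero in probability. Assumption A8 of [7] fails.

*The threshold.* Put $t=(1+2^{1/4})^{-1}$, so that $(1-t)^2=\sqrt2\,t^2$. Take $c=t^2a^2$. If $|z-\beta|<ta$, then $z_1^2<c$, $z_2^2>\sqrt2c$ and $z_3^2>\sqrt3c$, so $S$ is selected.

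Conversely, for $c\le t^2a^2$, selection fails when $|z_1|>ta$. For larger $c$ it fails when $z_1^2+z_2^2\le(1-t)^2a^2$. The latter event contains a unit disc centered at distance $ta+1$ from the mean of $(z_1,z_2)$. Normal tail bounds now give
$$\lambda_n/a^2\to t^2/2=0.1043\ldots.$$

Next take $c=2.25a^2$. If $|z-\beta|<0.75a$, then
$$z_1^2+z_2^2<(1.75a)^2<\sqrt2c,\qquad z_3^2>(2.25a)^2>\sqrt3c,$$
so $\{3\}$ is selected. Hence $\liminf\lambda_n'/a^2\ge0.28$.

By Theorem 2, the original adaptive fence is consistent if $B\to\infty$ and $\log B\le0.104a^2$. It is wrong w.p. $\to1$ if $\log B\ge0.105a^2$.

*Some restriction is unavoidable.* Any method that is consistent at $\beta=(0,0,n)'$ also selects $\{3\}$ w.p. $\to1$ at $(0,a,n)'$ for each fixed $a$, by contiguity. It therefore does so for some $a_n\to\infty$, although B1 holds there with $S=\{2,3\}$. No single method is consistent along every sequence satisfying B1.

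### 5.2. Linear mixed models with arbitrary designs

The next result assumes nothing about the bootstrap or about the behavior of an estimator. The random effects may be nested, crossed or unbalanced.

**COROLLARY 1.** *Use the procedure of Section* 4.3 *with fixed $p$ and $L$, a fixed nonempty $S\ne M_{\rm f}$, fixed positive $\psi_k$, and $W=(\sum_kG_k)^{-1}$. With $\hat e=y-X\hat\beta$, let $\hat V=\sum_k\hat\psi_kG_k$ minimize*
$$\|W^{1/2}(\hat e\hat e'-\hat V)W^{1/2}\|_F$$
*over nonnegative coefficients. Suppose that $\Delta_0$ and the smallest eigenvalue of $[\operatorname{tr}(WG_kWG_l)]_{k,l}$ both tend to infinity. Then* B1, B2 *and* B4 *hold, and the adaptive fence is consistent whenever $K_n\to\infty$ and $\log K_n=o(\Delta_0)$.*

### 5.3. Mixed logistic models

Consider the community-and-family model of Section 5.3 of [7], with $m$ communities of bounded size, bounded covariates and fixed positive variance components. The quadratic form in Proposition 2(iii) is at most $|X(\hat\beta-\beta)|^2$, and $\Sigma$ is diagonal of order $O(m)$. Every $\sqrt m$-consistent estimator therefore gives B4. Theorems 1 and 2 apply to any lack-of-fit measure that satisfies the hypotheses of Proposition 1.

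## 6. Concluding remarks

The adaptive fence does not need accurate estimates of selection probabilities. It needs the bootstrap to recognize when a selection is nearly certain. The number of bootstrap samples sets the standard of near certainty, which is why increasing it can be harmful. A cap separates that standard from the amount of simulation.

Our thresholds are first-order statements on the logarithmic scale, and we do not treat the boundary cases. Theorem 3 assumes normality and a full-rank design. Its boundary $\Delta\asymp\sqrt p$ is that of the fence defined in Section 4.3, not a lower bound for all selection methods. We have not studied adaptive tuning of the forward–backward fence.

## 7. Proofs

### 7.1. Two lemmas

**LEMMA 1.** *For each model $M$ and each $x>0$,*

$$\mathrm P\{\exists c:\ q^*(c,M)\ge x,\ f(c,M)\le x/4\mid y\}\le2e^{-Bx/16},\tag{4}$$

$$\mathrm P\{\exists c:\ q(c,M)\le x,\ M_0(c)\ne M\}\le2x.\tag{5}$$

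PROOF. By (2), $\{M_0(c)\ne M\}=\{r_M>c\}\cup\{u_M\le c\}$. Each of these two families of events is monotone in $c$. A union or intersection within either family is therefore the limit of a monotone sequence of its members.

For (4), intersect those events $\{r_M>c\}$ that have $\mathrm P^*$-probability at least $x/2$, if there are any. Do the same for the events $\{u_M\le c\}$. This gives at most two events, each of $\mathrm P^*$-probability at least $x/2$. Whenever $q^*(c,M)\ge x$, the event $\{M_0(c)\ne M\}$ contains one of them. By the binomial Chernoff bound, each has empirical frequency at most $x/4$ with probability at most $e^{-Bx/16}$.

For (5), take the union of $\{r_M>c\}$ over all $c$ with $q(c,M)\le x$. It has probability at most $x$, and so does the corresponding union of $\{u_M\le c\}$. ∎

**LEMMA 2.** *Suppose that* B3 *holds and $B\to\infty$. If a random pair $(c_1,M_1)$, with $M_1\in\mathcal A$, satisfies $f(c_1,M_1)=o_{\rm P}(1)$, then $q(c_1,M_1)=o_{\rm P}(1)$, and $M_0(c_1)=M_1$ w.p. $\to1$.*

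PROOF. Summing (4) over $\mathcal A$ for each fixed $x$ gives $q^*(c_1,M_1)=o_{\rm P}(1)$. By B3, $q(c_1,M_1)=o_{\rm P}(1)$. By (5),
$$\mathrm P\{M_0(c_1)\ne M_1\}\le\mathrm P\{q(c_1,M_1)>x\}+2|\mathcal A|x.$$
Let $n\to\infty$ and then $x\to0$. ∎

We record two further facts. First, if $f(c,M)>\delta$, then $f(c,M)\ge\delta\vee B^{-1}=1/K_n$. For $c$ depending only on $y$, the conditional mean of $f(c,M)$ is $q^*(c,M)$. Markov's inequality gives

$$\mathrm P\{f(c,M)>\delta\mid y\}\le K_n\,q^*(c,M).\tag{6}$$

Second, suppose that B1 and B3 hold and $K_n\to\infty$. Then $q^*(c_n,M_{\rm opt})=o_{\rm P}(1)$, so $\hat f\le\delta\vee f(c_n,M_{\rm opt})=o_{\rm P}(1)$. Applying Lemma 2 at $c^\circ$ and at $c^*$ gives

$$f(c^*,\hat M)=o_{\rm P}(1),\qquad q(c^\circ,\hat M)=o_{\rm P}(1),\qquad \mathrm P\{M_0(c^*)=\hat M\}\to1.\tag{7}$$

### 7.2. Proof of Theorem 1

Assume (a). Since $q^*(c_n,M_{\rm opt})=o_{\rm P}(1)$, there is $\bar K_n\to\infty$ such that every $K_n\le\bar K_n$ satisfies

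$$K_n\,q^*(c_n,M_{\rm opt})=o_{\rm P}(1).\tag{8}$$

Suppose that (8) holds and $K_n\to\infty$. By (6), w.p. $\to1$ we have $f(c_n,M_{\rm opt})\le\delta$. On that event, $\hat f=\delta$ and $c^\circ\le c_n$. Assumption B2 and the middle assertion of (7) then force $\hat M=M_{\rm opt}$ w.p. $\to1$. Together with (7), this proves (b).

Assume (b). Lemma 2 gives $q(c^*,M_{\rm opt})=o_{\rm P}(1)$. This quantity is at least $\varepsilon_n$, so B1 holds.

If B2 fails, there are an admissible $M\ne M_{\rm opt}$ and, along a subsequence, $c_n'\le c_n$ with $q(c_n',M)\to0$. Take $\delta=0$. By B3, we may let $B\le\bar K_n$ diverge so slowly that $Bq^*(c_n',M)=o_{\rm P}(1)$ along the subsequence. By (6), w.p. $\to1$ we then have $f(c_n',M)=0$, and hence $\hat f=0$ and $c^\circ\le c_n'$.

By (b), $\hat M=M_{\rm opt}$ w.p. $\to1$. Thus, w.p. $\to1$ along the subsequence, the first bootstrap sample selects $M_{\rm opt}$ at $c^\circ$, selects $M$ at $c_n'$, and selects $M_{\rm opt}$ at $c_n$. This contradicts (2). ∎

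### 7.3. Proof of Theorem 2

By (7), it suffices to study $\hat M$. We begin with a comparison. Fix $0<t<1$ and $M\in\mathcal A$. Suppose that $x_n>0$ and a nonrandom pair $(c_n',M_n')$, with $M_n'\in\mathcal A$, satisfy

$$K_nx_n\to\infty,\qquad \frac{\inf_cq(c,M)^{1/t}}{x_n}\to\infty,\qquad \frac{q(c_n',M_n')^t}{x_n}\to0.\tag{9}$$

We claim that $\mathrm P(\hat M=M)\to0$. By B4, $\inf_cq^*(c,M)\ge x_n$ w.p. $\to1$. Since $B\ge K_n$, (4) gives $\min_cf(c,M)>x_n/4$ w.p. $\to1$. On the other hand, $\delta\le1/K_n=o(x_n)$, and B4 and Markov's inequality give $f(c_n',M_n')=o_{\rm P}(x_n)$. Hence $\hat f=o_{\rm P}(x_n)$, which proves the claim.

(i) Where $\lambda_n=\infty$, replace it by $K_n$. This preserves both $\lambda_n\to\infty$ and $\limsup\rho_n<1$. We can then choose $c_n$ with $q(c_n,M_{\rm opt})\le2e^{-\lambda_n}$. Take $0<\theta<1$ with $\rho_n\le\theta$ for large $n$, and choose constants with
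$$\theta/t<\theta_1<\theta_2<t<1.$$

Along the indices with $\log K_n\le\theta_2\lambda_n$, B4 gives (8), and the first part of Section 7.2 applies. Along the remaining indices, $\lambda_n'\le\theta\lambda_n$. Then (9) holds for every admissible $M\ne M_{\rm opt}$, with $x_n=e^{-\theta_1\lambda_n}$ and the pair $(c_n,M_{\rm opt})$. In both cases $\hat M=M_{\rm opt}$ w.p. $\to1$.

(ii) Here $\lambda_n$ is eventually finite, and $\rho_n>\theta$ eventually for some $\theta>1$. Thus $K_n>e^{\theta\lambda_n}$, and there is an admissible pair with $q(c_n',M_n')\le e^{-\theta\lambda_n}$. Choose $t<1$ and $\theta_1$ with $1/t<\theta_1<t\theta$. Then (9) holds with $M=M_{\rm opt}$ and $x_n=e^{-\theta_1\lambda_n}$. ∎

### 7.4. Proofs of Propositions 1 and 2

For Proposition 1, let $c_n\to\infty$ so slowly that every incorrect model has $r_M>c_n$ w.p. $\to1$. This gives B1, and it gives B2 for the incorrect models. A true $M\ne M_{\rm opt}$ is preceded by $M_{\rm opt}$. Taking $x$ from (ii) and considering $c\le x$ and $c>x$ separately, we obtain
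$$q(c,M)\ge\mathrm P(r_M>x)\wedge\mathrm P(r_{M_{\rm opt}}\le x).$$
This gives B2 for the true models. ∎

We turn to Proposition 2.

(i) Given $\eta$, choose $R$ such that $\mathrm{dist}_n(\hat\theta,\theta)\le R$ with probability at least $1-\eta$ for large $n$. There is $a>0$ such that, for all large $n$, all $\theta'$ within distance $R$ of $\theta$, and all events $A$,
$$\mathrm P_\theta(A)\wedge\mathrm P_{\theta'}(A)\le a\quad\text{implies}\quad\mathrm P_\theta(A)\vee\mathrm P_{\theta'}(A)\le\eta.$$
Otherwise, counterexamples with $a=1/j$ at increasing indices $n_j$ would contradict mutual contiguity. This proves B3.

(ii) For $k\notin[0,1]$, let $J_k=\int(d\mathrm P^*/d\mathrm P)^k\,d\mathrm P$, with the fitted parameters held fixed. For $k>1$, Hölder's inequality gives
$$\mathrm P^*(A)\le J_k^{1/k}\,\mathrm P(A)^{1-1/k},\qquad \mathrm P(A)\le J_{1-k}^{1/k}\,\mathrm P^*(A)^{1-1/k}.$$
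It is therefore enough to show that $J_k=O_{\rm P}(1)$ for each $k\notin[0,1]$.

An affine transformation takes $\mathrm P$ to $N(0,I)$ and $\mathrm P^*$ to $N(a,\operatorname{diag}(1+x_i))$. By hypothesis, $|a|^2+\sum_ix_i^2=O_{\rm P}(1)$ and $\max_i|x_i|=o_{\rm P}(1)$. Gaussian integration gives, w.p. $\to1$,
$$J_k=\prod_i\frac{(1+x_i)^{(1-k)/2}}{\{1+(1-k)x_i\}^{1/2}}\exp\left[\frac{k(k-1)a_i^2}{2\{1+(1-k)x_i\}}\right].$$
The terms linear in $x_i$ cancel in the logarithm of the first factor. Hence $\log J_k\le C_k(|a|^2+\sum_ix_i^2)$ w.p. $\to1$.

(iii) Put $h=(I+Z\Sigma Z')^{-1}X(\hat\beta-\beta)$ and $a=\Sigma Z'h$. Then $X(\hat\beta-\beta)=h+Za$, and the quadratic form in the hypothesis equals $|h|^2+a'\Sigma^{-1}a$. Thus $\mathrm P^*$ is also generated by the linear predictor $X\beta+h+Z\alpha$ with $\alpha\sim N(a,\hat\Sigma)$.

Compare the two joint laws of $(\alpha,y)$ in this representation. Write $\xi=X\beta+Z\alpha$ and $b(x)=\log(1+e^x)$. Given $\alpha$, the $k$th moment of the conditional likelihood ratio of $y$ is
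$$\exp\sum_i\{b(\xi_i+kh_i)-kb(\xi_i+h_i)+(k-1)b(\xi_i)\}\le e^{C_k|h|^2},$$
because the linear terms cancel and $0\le b''\le1/4$. The $k$th moment of the likelihood ratio of $\alpha$ is $O_{\rm P}(1)$ by the calculation in (ii). Since $x^k$ is convex on $(0,\infty)$, integrating out $\alpha$ cannot increase the moment. Hence $J_k=O_{\rm P}(1)$. ∎

### 7.5. Proof of Theorem 3

Write $d=p-s\ge p/2$. If $g$ is centered normal with covariance at most $2\kappa I$, and $H$ is an orthogonal projection of rank at most $\ell$, the exponential Markov inequality gives

$$\mathrm P(|Hg|^2\ge x)\le2^{\ell/2}e^{-x/(8\kappa)}.\tag{10}$$

We first locate the selection interval of $S$.

**LEMMA 3.** *Fix $0<\eta<1/4$. There is $b>0$ such that, for large $n$, the inclusions*

$$\big[D_S,\ D_S+(1-3\eta)(\Delta\wedge p)\big)\ \subseteq\ \{c\sqrt d:M_0(c)=S\}\ \subseteq\ \big[D_S,\ D_S+(1+3\eta)\Delta\big)\tag{11}$$

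*fail with $\mathrm P$-probability at most $e^{-b(p\wedge\Delta_0)}$. With probability tending to one, the same bound holds under $\mathrm P^*$.*

PROOF. For $M\ne S$ with $|M|\le s$, put
$$\Pi_M=H_{M\cup S}-H_M,\qquad \Pi_M'=H_{M\cup S}-H_S.$$
These projections have rank at most $\ell=|S\setminus M|$. Also $|\Pi_M\mu|^2=\Delta_M$ and $\Pi_M'\mu=0$. Let $G$ be the convex set of vectors $g$ such that
$$|g|^2\le64\kappa p,\qquad |\Pi_Mg|\vee|\Pi_M'g|\le\eta\sqrt{\Delta_M}\quad\text{for all these }M.$$

There are at most $(p+1)^{2\ell}$ such models for each $\ell$. By (10), a centered normal vector with covariance at most $2\kappa I$ lies outside $G/2$ with probability at most
$$e^{-p}+2\sum_{\ell\ge1}(p+1)^{2\ell}\,2^{\ell/2}\,e^{-\eta^2\ell\Delta_0/(32\kappa)}\le e^{-b(p\wedge\Delta_0)}.$$
This applies to $z-\mu$. W.p. $\to1$ it also applies conditionally to $z^*-z$. Since $G/2+G/2=G$, it remains to prove (11) for a data vector $\mu+g$ with $g\in G$.

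For such a vector, $D_S\le64\kappa p$ and $D_M-D_S=|\Pi_M(\mu+g)|^2-|\Pi_M'g|^2$. Hence
$$(1-2\eta)\Delta_M\le D_M-D_S\le(1+3\eta)\Delta_M.$$
In particular, $S$ precedes all other models of size $s$. By (2), the middle set in (11) has left endpoint $D_S$ and right endpoint
$$\min_{|M|<s}\frac{D_M}{\sqrt{1+(s-|M|)/d}}.$$
A model attaining $\Delta$ gives the second inclusion. For the first, let $j=s-|M|\ge1$, so that $j\le\ell\le\Delta_M/\Delta_0$. Since $\sqrt{1+j/d}\le1+j/p$, for large $n$ we have
$$\{D_S+(1-3\eta)(\Delta\wedge p)\}\sqrt{1+j/d}\le D_S+(1-3\eta)\Delta_M+(64\kappa+1)j\le D_M.\qquad∎$$

**LEMMA 4.** *Let $D=|a+g|^2$, where $g\sim N(0,C)$ and $\|C\|$ is bounded. Suppose that*
$$v=\operatorname{var}(D)=2\operatorname{tr}C^2+4a'Ca\to\infty.$$
*Then $(D-\mathrm ED)/\sqrt v$ is asymptotically standard normal. If $\sqrt v\ll x\ll v$, then for either sign*
$$\log\mathrm P\{\pm(D-\mathrm ED)>x\}=-\{1+o(1)\}\,x^2/(2v).$$

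PROOF. In coordinates where $C=\operatorname{diag}(\gamma_i)$, as $\theta\to0$,
$$\log\mathrm Ee^{\theta(D-\mathrm ED)}=\sum_i\left\{-\tfrac12\log(1-2\theta\gamma_i)-\theta\gamma_i+\frac{2\theta^2\gamma_ia_i^2}{1-2\theta\gamma_i}\right\}=\frac{\theta^2v}{2}\{1+O(|\theta|)\}.$$
Taking $\theta=u/\sqrt v$ proves normality. Taking $\theta=ux/v$ shows that $(D-\mathrm ED)/x$, at speed $x^2/v$, has limiting scaled cumulant function $u^2/2$. This function is finite and differentiable everywhere. The Gärtner–Ellis theorem (Dembo and Zeitouni [2], Theorem 2.3.6) therefore gives a large deviation principle with rate function $u^2/2$, which yields the tail estimates. ∎

The next lemma rules out peaks at models larger than $S$. There are too many such models for a direct union bound. We use the following consequence of Gaussian hypercontractivity (Nelson [10]). If $z_1,z_2$ are jointly normal, with a common mean, common covariance $C$ and cross-covariance $C/2$, then for every Borel set $A$,

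$$\mathrm P(z_1\in A,\ z_2\in A)\le\mathrm P(z_1\in A)^{4/3}.\tag{12}$$

**LEMMA 5.** *If $K_n\to\infty$, then w.p. $\to1$ there is no pair $(c,M)$ with $s<|M|<p$ and $f(c,M)\le\delta$.*

PROOF. *Reduction to finitely many samples.* For fixed $m\ge21$, let $E_M$ be the event that the first $m$ bootstrap samples all select $M$ at some common $c$. Let $E$ be the union of the $E_M$ over $s<|M|<p$.

If a pair as in the lemma exists, a uniformly random set of $m$ samples is unanimous for it with probability at least $1-m\delta$. By exchangeability, such a pair exists with probability at most $\mathrm P(E)/(1-m\delta)$. As $\delta\to0$, it suffices to show that $\lim_m\limsup_n\mathrm P(E)=0$.

By B5, the Kullback–Leibler divergence between $N(z,\hat\Gamma)$ and $N(z,\Gamma)$ is $o_{\rm P}(1)$. For fixed $m$, Pinsker's inequality lets us replace $\hat\Gamma$ by $\Gamma$ at a cost of $o(1)$ in $\mathrm P(E)$. The samples are then $z_i=\mu+g_0+g_i$, with $g_0,\dots,g_m$ independent $N(0,\Gamma)$.

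*Summing over models of one size.* Let $A_M$ be the set of data vectors for which $M$ is the first model of its size. Models of equal size have the same scale factor, so $M$ can be selected only on $A_M$. By (12), $\mathrm P(E_M)^{3/4}\le\mathrm P(z_1\in A_M)$. The sets $A_M$ with $|M|=k$ are disjoint, and therefore

$$\sum_{|M|=k}\mathrm P(E_M)\le\max_{|M|=k}\mathrm P(E_M)^{1/4}.\tag{13}$$

*Incorrect models.* Let $|M|>s$ and $\ell=|S\setminus M|\ge1$. Choose $M'$ of the same size with $S\subseteq M'\subseteq M\cup S$. On $E_M$ we have $D_M(z_1)\le D_{M'}(z_1)$. With $g=z_1-\mu$, this implies
$$\sqrt{\Delta_M}\le|(H_{M\cup S}-H_M)g|+|(H_{M\cup S}-H_{M'})g|.$$
Both projections have rank $\ell$, and $\Delta_M\ge\ell\Delta_0$. By (10), $\mathrm P(E_M)\le2e^{-\Delta_0/(64\kappa)}$ for large $n$.

*True models.* Let $M\supsetneq S$ and $h=p-|M|\ge1$. Obtain $M^-$ by deleting one element of $M\setminus S$. On $E_M$, for some $c$ and all $i\le m$,
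$$D_M(z_i)\le c\sqrt h,\qquad D_{M^-}(z_i)>c\sqrt{h+1}.$$
Choose orthonormal coordinates for the range of $I-H_{M^-}$, with the first $h$ spanning the range of $I-H_M$. Write $(w_i,T_i)\in\mathbb R^h\times\mathbb R$ for the projection of $z_i$. Then $E_M$ implies

$$\max_{i\le m}|w_i|^2<\min_{i\le m}(|w_i|^2+T_i^2).\tag{14}$$

Since $M^-\supseteq S$, we have $(w_i,T_i)=\xi_0+\xi_i$. Here the $\xi_i$ are independent centered normal vectors with a common covariance whose eigenvalues lie in $[1,\kappa]$. Let $\varphi(h,m)$ be the supremum of the probability of (14) over all such covariances. It does not depend on $n$ and is nonincreasing in $m$.

Fix $h$ and $R$. Given $\xi_0$ with $|\xi_0|\le R$, each of the events $\{|w_i|^2>1\}$ and $\{|w_i|^2+T_i^2\le1\}$ has probability at least some $\pi_0=\pi_0(h,\kappa,R)>0$. If each occurs for some $i$, then (14) fails. Thus
$$\varphi(h,m)\le\mathrm P(\kappa\chi^2_{h+1}>R^2)+2(1-\pi_0)^m,$$
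and so $\varphi(h,m)\to0$ as $m\to\infty$.

Now let $h\ge3$. Given $\xi_0$, the variables $|w_i|^2$ are independent, and their characteristic functions have modulus at most $(1+4u^2)^{-h/4}$. By Fourier inversion, their conditional densities are at most $C/\sqrt h$. Moreover, (14) implies $\big||w_i|^2-|w_1|^2\big|\le\max_jT_j^2$ for every $i$. Splitting according to whether $\max_jT_j^2>h^{1/4}$ gives
$$\varphi(h,21)\le42e^{-h^{1/4}/(4\kappa)}+(2Ch^{-1/4})^{20}=O(h^{-5}).$$

*Conclusion.* By (13),
$$\mathrm P(E)\le2p\,e^{-\Delta_0/(256\kappa)}+\sum_{h\ge1}\varphi(h,m)^{1/4}+o(1).$$
The first term tends to zero by B5. The sum tends to zero as $m\to\infty$ by dominated convergence. ∎

We can now prove the theorem. Under $\mathrm P$, the variable $D_S$ has mean $\operatorname{tr}\Gamma_S$ and variance $2\tau$. Put $\zeta=(I-H_S)z\sim N(0,\Gamma_S)$, and define $\hat\Gamma_S$ from $\hat\Gamma$ as $\Gamma_S$ was defined from $\Gamma$. The form $\zeta'\Gamma_S\zeta$ has mean $\tau$ and variance $O(p)$. Hence, by B5,

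$$\begin{aligned}\mathrm E^*D_S&=|\zeta|^2+\operatorname{tr}\hat\Gamma_S=2\operatorname{tr}\Gamma_S+O_{\rm P}(\sqrt p),\\ \operatorname{var}^*(D_S)&=2\operatorname{tr}\hat\Gamma_S^2+4\zeta'\hat\Gamma_S\zeta=\{6+o_{\rm P}(1)\}\tau.\end{aligned}\tag{15}$$

Let $R=R_n$ satisfy $R^2/p\to\infty$ and $R^2/p=o(p\wedge\Delta_0)$. We use two consequences of (11).

- If $R\le\Delta$, take $c\sqrt d=\mathrm ED_S+R/2$. When (11) holds, $S$ is selected whenever $|D_S-\mathrm ED_S|<(1-6\eta)R/2$.
- If $R\ge\Delta$, then for any $c$, when (11) holds, selection of $S$ confines $D_S$ to an interval of length $(1+3\eta)R$. This interval misses one of the two tails $\{\pm(D_S-\mathrm ED_S)>(1+3\eta)R/2\}$.

The exceptional probability in Lemma 3 is negligible relative to these tails. Applying Lemma 4 and letting $\eta\to0$, we obtain

$$\begin{aligned}q(\tilde c,S)&\le\exp[-\{1+o(1)\}R^2/(8v)]&&\text{if }R\le\Delta,\\ \inf_cq(c,S)&\ge\exp[-\{1+o(1)\}R^2/(8v)]&&\text{if }R\ge\Delta,\end{aligned}\tag{16}$$

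where $v=2\tau$ and $\tilde c=(\mathrm ED_S+R/2)/\sqrt d$.

Lemma 4 holds along every sequence satisfying its conditions, so it also holds in probability when those conditions hold in probability. By (15), the bounds (16) therefore hold for $q^*$ as well. In that version $v=6\tau$, $o_{\rm P}(1)$ replaces $o(1)$, and $\tilde c$ is defined using $\mathrm E^*$, so it depends only on $y$.

(i) If $\Delta^2/p\to\infty$, then $\Delta\wedge p\gg\sqrt p$. Lemma 3 and Chebyshev's inequality give $\varepsilon_n\to0$. If $\Delta=O(\sqrt p)$ along a subsequence, Lemma 3 gives
$$1-\varepsilon_n\le\sup_x\mathrm P(x-2\Delta<D_S\le x)+o(1).$$
By asymptotic normality, this is bounded away from one along the subsequence. The formula for $\lambda_n$ is (16) with $R=\Delta$. This choice is allowed because $\Delta^2/p=o(\Delta_0)$ and $\Delta_0\le\Delta$ imply $\Delta=o(p)$.

(ii) Put $R^2=48\theta\tau\log K_n$. In the first case, choose $\theta>1$ such that $R\le\Delta$ eventually. Then
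$$q^*(\tilde c,S)\le K_n^{-\theta+o_{\rm P}(1)}.$$
By (6), w.p. $\to1$ we have $f(\tilde c,S)\le\delta$, so that $\hat f=\delta$ and $c^\circ\le\tilde c$. As $\delta<1/2$, some bootstrap sample selects both $\hat M$ at $c^\circ$ and $S$ at $\tilde c$. Hence $|\hat M|\ge s$. If $|\hat M|=s$, both models are first in their size for that sample, so $\hat M=S$. Lemma 5 excludes $|\hat M|>s$ w.p. $\to1$.

In the second case, choose $\theta<1$ such that $R\ge\Delta$ eventually. Then, w.p. $\to1$,
$$\inf_cq^*(c,S)\ge x_n:=K_n^{-(1+\theta)/2}.$$
By (4), $\min_cf(c,S)>x_n/4>\delta$ w.p. $\to1$. But $\hat f=\delta$, because the empty model is admissible and every sample selects it for large $c$. Thus $\hat M\ne S$ w.p. $\to1$.

(iii) By the proof of (ii) and by (4), $q^*(c^*,S)=o_{\rm P}(1)$. Therefore $c^*\sqrt d$ is at least the bootstrap median of $D_S$ w.p. $\to1$. By (15), that median is $2\operatorname{tr}\Gamma_S+O_{\rm P}(\sqrt p)$. By Lemma 3, outside an event of vanishing probability, the original data can select $S$ only if
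$$c\sqrt d<D_S(z)+2\Delta=\operatorname{tr}\Gamma_S+o_{\rm P}(p).$$
Since $\operatorname{tr}\Gamma_S\ge p/2$, this fails at $c^*$ w.p. $\to1$. ∎

### 7.6. Proof of Corollary 1

Rescale $y$ so that $\bar V=W^{1/2}VW^{1/2}$ satisfies $I\le\bar V\le\kappa I$. For a true $M\ne M_{\rm f}$, the variable $D_M(z)$ lies stochastically between $\chi^2_{p-|M|}$ and $\kappa\chi^2_{p-|M|}$. For an incorrect $M$, we have $D_M(z)^{1/2}\ge\Delta_0^{1/2}-|z-\mu|$. Proposition 1 gives B1 and B2.

At $c=\Delta_0/(4\sqrt p)$, the event $|z-\mu|^2<c$ puts $S$ inside the fence and every incorrect model outside it. By (10), $\liminf\lambda_n/\Delta_0>0$.

It remains to check the hypotheses of Proposition 2(ii). The quadratic form there is at most $|z-\mu|^2=O_{\rm P}(1)$. Put $\bar G_k=W^{1/2}G_kW^{1/2}$, $\bar e=W^{1/2}\hat e$ and $N=I-UU'$. Then $\bar e$ is centered normal with covariance $N\bar VN$.

The matrix $W^{1/2}\hat VW^{1/2}$ is obtained by projecting $\bar e\bar e'$ onto the span of the $\bar G_k$, and then onto the convex cone that they generate. This cone contains $\bar V$, and projection onto it is nonexpansive. For a Frobenius-orthonormal basis $A_0,\dots,A_L$ of the span, it follows that
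$$\|W^{1/2}(\hat V-V)W^{1/2}\|_F^2\le\sum_k\{\bar e'A_k\bar e-\operatorname{tr}(A_k\bar V)\}^2.$$
Each expression in braces has variance at most $2\kappa^2$. Its mean is at most $\|N\bar VN-\bar V\|_F\le2\kappa\sqrt p$ in absolute value. The left side is therefore $O_{\rm P}(1)$.

The eigenvalue hypothesis now gives $\max_k|\hat\psi_k-\psi_k|=o_{\rm P}(1)$. The $\bar G_k$ are nonnegative definite and sum to $I$, so this maximum bounds $\|W^{1/2}(\hat V-V)W^{1/2}\|$. Since $\bar V\ge I$, the estimator $\hat V$ is regular, and B4 holds. Theorem 2(i) completes the proof. ∎
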